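\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\title{Near-tight pass--memory trade-offs for quadratic nonseparable resource allocation with sequential access to the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schoot Uiterkamp, Gerards and Hurink solve strictly convex quadratic resource allocation problems with costs and bounds on disjoint groups of variables in $O(n\log n)$ time and linear memory. We determine how far the memory can be reduced when the data are read, group by group, in sequential passes. Let $S$ be the memory in bits, $\varepsilon\le10^{-3}$ the $\ell_1$-error relative to the total width of the variable bounds, and $\rho$ the slack in their strict convexity condition. For input numbers of polylogarithmic length, at least of order $\log^2n$, and memory above a polylogarithmic minimum, the following holds up to polylogarithmic factors in the bounds and the threshold. If $S$ is below $1/(\varepsilon\rho)$, then $1+n/S^2$ passes are necessary and sufficient, both for the allocation and for the group totals. If $S$ is above this threshold, the allocation takes $1+\sqrt n/S$ passes and the totals take polylogarithmically many. The lower bounds are unconditional and allow randomization, passes in both directions, and output in any order. For $p$ forward passes, even approximating the optimal multiplier to within $1/(3n)$ requires $pS=\Omega(\sqrt n)$, whereas polylogarithmic $p$ and $S$ suffice for separable costs.
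\end{abstract}

\section{Introduction}
\label{sec_intro}

In a resource allocation problem, a fixed amount $R$ is divided over $n$ activities at minimum cost. Schoot Uiterkamp, Gerards and Hurink \cite{SGH} study the version in which the activities are partitioned into groups $\N_1,\dots,\N_m$ of sizes $n_1,\dots,n_m$, and each group total $y_j:=\sum_{i\in\N_j}x_i$ has its own cost and bounds:
\begin{align*}
\text{QRAP-NonSep-GBC}:\ \min_{x\in\mathbb R^n}\ &\sum_{j=1}^m\tfrac12w_jy_j^2+\sum_{i=1}^n\left(\tfrac12a_ix_i^2+b_ix_i\right)\\
\text{s.t. }&\sum_{i=1}^nx_i=R,\\
&L_j\le y_j\le U_j,\quad j\in\{1,\dots,m\},\\
&l_i\le x_i\le u_i,\quad i\in\{1,\dots,n\}.
\end{align*}
Here $a_i>0$, but the weights $w_j$ may be negative. With $A_j:=\sum_{i\in\N_j}1/a_i$, they show that the objective is strictly convex exactly when $1+w_jA_j>0$ for all $j$. For this case they give two $O(n\log n)$ time breakpoint search algorithms.

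Their application is the three-phase charging of electric vehicles, where the algorithms run on embedded devices and both time and memory matter. Both algorithms hold $\Theta(n)$ numbers in working memory. This is not needed for separable costs: bisection on the multiplier of the resource constraint scans the data repeatedly and keeps only a few running sums. Since \cite{SGH} shows that the monotonicity behind such searches extends to the nonseparable problem, one may expect this low-memory implementation to extend as well.

In this article, we show that it does not, and we determine how many scans are needed. Table~\ref{tab_results} gives the outcome. It depends on the accuracy $\varepsilon$ and on the margin $\rho\le1$ by which the convexity condition holds. For example, take $\varepsilon=10^{-3}$ and $S=n^{1/4}$. If all weights are nonnegative, the group totals take polylogarithmically many passes. If negative weights with $1+w_jA_j\ge n^{-1/3}$ are allowed, they take about $\sqrt n$ passes.

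\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
\toprule
Required output&$\beta^2\le S\le1/(\varepsilon\rho\beta)$&$S\ge\beta^3/(\varepsilon\rho)$\\
\midrule
Allocation $x$&$\tilde\Theta(1+n/S^2)$&$\tilde\Theta(1+\sqrt n/S)$\\
Group totals $y$&$\tilde\Theta(1+n/S^2)$&$O(\beta)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of passes with $S$ bits of memory, under assumption~\eqref{eq_assume}. The parameter $\beta$ is the precision of the input, and a tilde hides factors $\beta^{O(1)}$.}
\label{tab_results}
\end{table}

Work on quadratic allocation with group or nested constraints, such as \cite{HH,VGJ,SGH}, concentrates on running time, and we know of no earlier memory lower bound for QRAP-NonSep-GBC. The multi-pass model goes back to Munro and Paterson \cite{MP}. In this model, selection \cite{MP} and linear programming in fixed dimension \cite{CC,AKZ} need only polylogarithmically many passes with polylogarithmic memory. The closest results to ours concern other problems. Memory of about $\sqrt n$ is the threshold for printing the convex hull of sorted points \cite{CC}, or all sliding window minima \cite{Roh}, in a constant number of passes. Recognizing well-parenthesized expressions in $p$ forward passes requires $pS=\Omega(\sqrt n)$ \cite{MMN,CCKM,JN}. Our main bound is essentially the square of $\sqrt n/S$, and it holds even though the algorithm may choose the order of its outputs and get a constant fraction of them wrong.

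Several of our ingredients are known. We bound the number of correct outputs per pass in the manner of Borodin and Cook \cite{BC}. Hiding pointers in nested intervals is familiar from lower bounds for selection \cite{MP,GM}. The multiplier bound uses a sequence of Index instances, as in \cite{MMN}, and a one-pass XOR argument of the kind developed in \cite{AN}. The algorithms combine bisection with quantile summaries \cite{MP}. The main new ingredient is a group whose optimal solution depends on a bit that a single pass almost never knows with confidence, and in which a negative weight amplifies this bit by a factor of order $1/\rho$.

Section~\ref{sec_model} describes the model and Section~\ref{sec_analysis} collects the tools. We prove the lower bounds in Section~\ref{sec_lower}, match them in Section~\ref{sec_alg}, and conclude in Section~\ref{sec_concl}. In short, we contribute the following, all in the model of Section~\ref{sec_model}:
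\begin{enumerate}
\item A lower bound of $\Omega(n/(S^2\log n))$ passes when $S\le1/(\varepsilon\rho\beta)$. In this range, polylogarithmic memory forces nearly quadratic running time.
\item A second lower bound and two deterministic algorithms, which complete Table~\ref{tab_results}.
\item An exponential gap between separable and nonseparable costs for computing the multiplier with forward passes.
\end{enumerate}

\section{Motivation and model}
\label{sec_model}

\subsection{Sequential access}

We consider a device that cannot store the instance but can read it repeatedly, for example from a cyclic broadcast or from sequential storage. There is one \emph{record} $(i,a_i,b_i,l_i,u_i,j,n_j,w_j,L_j,U_j)$ for each variable $i\in\N_j$, and the records of a group are consecutive. A \emph{pass} reads all records, either forward or backward. The algorithm keeps $S$ bits from one record to the next and from one pass to the next. At any record it may append pairs (index, value) to a write-only output. Each requested index must be reported exactly once, in any pass and in any order. The numbers $n$ and $R$ are always available.

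In the lower bounds, the algorithm knows the pass number and its position, has free access to a random string, may do unlimited work at each record, and must succeed with probability at least $2/3$. Our algorithms are deterministic, use forward passes only, and never use more than $S$ bits.

\subsection{Accuracy and margin}

We consider feasible instances in which every input number is a multiple of $2^{-\beta}$ of absolute value at most $2^\beta$. An instance has \emph{margin} $\rho\in(0,1]$ if $1+w_jA_j\ge\rho$ for all $j$. This is a quantitative form of Property~1 in \cite{SGH}, and instances with $w\ge0$ have margin $1$.

Let $x^*$ be the optimal solution and $y^*$ its vector of totals. Put $D_j:=\sum_{i\in\N_j}(u_i-l_i)$ and $D:=\sum_jD_j$. We study two tasks on instances with margin $\rho$:
\begin{itemize}
\item the \emph{allocation task} is to report $\hat x$ with $\|\hat x-x^*\|_1\le\varepsilon D$;
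\item the \emph{totals task} is to report $\hat y$ with $\|\hat y-y^*\|_1\le\varepsilon D$.
\end{itemize}
Exact feasibility of the output is not required. In the charging application, $y$ is the power profile of the vehicle over time. We write $K:=1/(\varepsilon\rho)$ and assume throughout that
\begin{equation}
n\ge4,\qquad0<\varepsilon\le10^{-3},\qquad S\ge\beta\ge c_0(\log^2n+\log K),
\label{eq_assume}
\end{equation}
where $c_0$ is a sufficiently large absolute constant and $\log$ has base $2$.

\section{Analysis}
\label{sec_analysis}

\subsection{Optimal solutions as functions of a price}

We first put the optimality conditions in a convenient form. For $t,\pi\in\mathbb R$, define
\[
\xi_i(t):=\min\Bigl(u_i,\max\Bigl(l_i,\frac{t-b_i}{a_i}\Bigr)\Bigr),\qquad
h_j(t):=\sum_{i\in\N_j}\xi_i(t),\qquad
G_j(y;\pi):=y-h_j(\pi-w_jy).
\]
Since $h_j$ is nondecreasing and $A_j$-Lipschitz, we have for either sign of $w_j$ that
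\begin{equation}
G_j(y';\pi)-G_j(y;\pi)\ge\rho\,(y'-y)\qquad\text{for }y'\ge y.
\label{eq_slope}
\end{equation}
Hence $G_j(\cdot\,;\pi)$ has a unique zero $z_j(\pi)$, which lies in the range of $h_j$. Let $y_j(\pi)$ be the projection of $z_j(\pi)$ onto $[L_j,U_j]$, and let $Y(\pi):=\sum_jy_j(\pi)$. We call $\pi$ an \emph{optimal price} if $Y(\pi)=R$. The price is the negative of the multiplier $\lambda$ in \cite{SGH}, and the monotonicity in the next lemma is due to that article.

\begin{lemma}
\label{lemma_price}
An optimal price exists. If $\pi^*$ is one, then $y_j^*=y_j(\pi^*)$, and $x_i^*=\xi_i(t)$ for $i\in\N_j$ whenever $h_j(t)=y^*_j$. Each function $y_j(\cdot)$ is nondecreasing and $(A_j/\rho)$-Lipschitz, and for all $\pi$ and $t$,
\begin{equation}
\sum_j|y_j(\pi)-y_j^*|=|Y(\pi)-R|,\qquad\sum_{i\in\N_j}|\xi_i(t)-x_i^*|=|h_j(t)-y_j^*|.
\label{eq_error}
\end{equation}
If $|Y(\pi)-R|\le2^{-2\beta-1}$, then $\pi$ is within $2^{-\beta}$ of an optimal price.
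\end{lemma}
\begin{proof}See Appendix~\ref{app_price}.\end{proof}

\subsection{Two probabilistic tools}

The first tool is the standard one-way bound for the Index problem (see, e.g., \cite{KNR}).

\begin{lemma}
\label{lemma_index}
Let $X\in\{0,1\}^B$ and $I\in\{0,\dots,B-1\}$ be independent and uniform. Let $f$ be a function with at most $2^{B/6}$ values, and put $\theta:=\Pr(X[I]=1\mid f(X),I)$. Then $\E|2\theta-1|\le1/2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app_prob}.\end{proof}

The second tool says that someone who chooses when to bet, but never gets a safe bet, loses in proportion to the total stake.

\begin{lemma}
\label{lemma_bet}
Let $(\mathcal F_k)$ be a finite filtration and $\kappa>0$. Let the stake $s_k\in[0,1]$ be $\mathcal F_{k-1}$-measurable and the loss $e_k\in[0,1]$ be $\mathcal F_k$-measurable, with $\E[e_k\mid\mathcal F_{k-1}]\ge\kappa s_k$. Then for $v>0$, except with probability $\mathrm e^{-v}$,
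\[
\sum_ke_k\ge\frac\kappa2\sum_ks_k-v.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app_prob}.\end{proof}

\section{Lower bounds}
\label{sec_lower}

\subsection{Outline}

For the main bound, we use $m$ groups of size $\Theta(S\log n)$, each of which hides one bit. We show that a pass can reliably report only $O(S)$ of these bits, so that $\Omega(m/S)$ passes are needed.

It is not enough to make each bit hard to guess on average, because a pass may report only the groups in which it happened to store the right data. Such luck must have probability about $1/m$. We therefore make the bit depend on one entry in each of $\Theta(\log n)$ tables, where the relevant entry of a table is revealed only after that table has been read. A mirror image of the tables protects against backward passes.

Three conventions apply to all proofs in this section. First, we specify a distribution of instances and fix the random string, so that the algorithm is deterministic and succeeds with probability at least $2/3$ on this distribution. Second, we assume that the number $p$ of passes is at most $n$ and that $m\ge1$, since the bounds are trivial otherwise. Third, we reach exactly $n$ variables by appending singleton groups that are fixed to zero.

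\subsection{The hard instances}
\label{sec_hard}

Put
\[
B:=6S,\qquad r:=\lceil32\ln(2n)\rceil,\qquad C:=2rB+2,\qquad m:=\lfloor n/C\rfloor.
\]
There are $m$ independent groups of size $C$ with a common weight $w$. We use three variants, each with a \emph{gain} $g$ and a coefficient $a$:
\begin{itemize}
\item[(N)] For $\rho\le1/4$, let $1+g$ be the largest power of two that is at most $1/(2\rho)$, and let $w:=-g/(1+g)$ and $a:=2(1+g)C$.
\item[(P)] For $\rho>1/4$, let $g:=-1/2$, $w:=1$ and $a:=1$.
\item[(Z)] Also for $\rho>1/4$, let $g:=-1$, $w:=0$ and $a:=1$.
\end{itemize}
In (N) and (P), we take $U_j=-L_j=2^\beta$, so that the group bounds are redundant. In (Z), we take $L_j=U_j=0$. In all variants, $\gamma:=|g|$ satisfies $\gamma\ge1/2$ and $\gamma\ge1/(8\rho)$.

To generate a group, we draw the following independently and uniformly: a bit $\sigma$ and, for each level $d=1,\dots,r$, a left table $X_d\in\{0,1\}^B$, a right table $X'_d\in\{0,1\}^B$, and a pointer $I_d\in\{0,\dots,B-1\}$. The pointers define nested intervals $J_d:=[\alpha_d,\alpha_d+\Delta_d]$ by
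\[
\Delta_d:=4\gamma a(3B)^{r-d},\qquad\alpha_0:=0,\qquad\alpha_d:=\alpha_{d-1}+(3I_d+1)\Delta_d.
\]
Thus $J_{d-1}$ is cut into $B$ cells, and $J_d$ is the middle third of cell $I_d$. Let $\tau$ be the midpoint of $J_r$. The group has three kinds of variables.
\begin{itemize}
\item Each entry $c\in\{0,\dots,B-1\}$ of $X_d$ has a \emph{table variable} with $[l_i,u_i]=[0,1]$, $a_i=a$ and
\[
b_i=\alpha_{d-1}+(3c+2-2X_d[c])\Delta_d.
\]
The entries of $X'_d$ have table variables defined in the same way.
\item The \emph{offset} has $a_i=a$, $b_i=0$ and $l_i=u_i=\sigma-\sum_d(2I_d+X_d[I_d]+X'_d[I_d])$.
\item The \emph{probe} has $a_i=1$, $b_i=-\tau/g$ and bounds $\tau+\tau/g\pm2\gamma$.
\end{itemize}
The offset and the probe form the \emph{center} of the group. The records appear in the order
\[
X_1,\ \dots,\ X_r,\ \text{center},\ X'_r,\ \dots,\ X'_1.
\]
The records of a table of level $d$ depend only on that table and on $I_1,\dots,I_{d-1}$. Adding the index $j$ to distinguish groups, we set $R:=(1+g)\sum_j(\tau_j/g+\sigma_j)$.

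\begin{lemma}
\label{lemma_instance}
These instances are feasible, have margin $\rho$, and meet the precision requirement of Section~\ref{sec_model}. Moreover, $D=m(2rB+4\gamma)$. In the optimal solution, the probe of group $j$ equals $\tau_j+\tau_j/g+g\sigma_j$, and $y^*_j=(1+g)(\tau_j/g+\sigma_j)$.
\end{lemma}
\begin{proof}
The margin is clear for (P) and (Z). For (N),
\[
1+wA_j\ge\frac1{1+g}-\frac Ca=\frac1{2(1+g)}\ge\rho.
\]
Since $\tau/g$ is an integer, all data other than $w$ are multiples of $1/2$, and the denominator of $w$ is a power of two that is at most $1/\rho$. As $m\ge1$ implies $B\le n$, the data other than $L_j$ and $U_j$, and all sums of variable bounds, have absolute value $2^{O(\log^2n+\log K)}$. By \eqref{eq_assume}, this is at most $2^\beta$.

For the variable of entry $c$ of $X_d$, the function $\xi_i$ rises from $0$ to $1$ on $[b_i,b_i+a]$. As $a\le\Delta_d$, this interval lies in the first third of cell $c$ if $X_d[c]=1$, and in the last third otherwise. Hence the table contributes $I_d+X_d[I_d]$ to $h_j(t)$ for every $t\in J_d$, and similarly for $X'_d$. Adding the offset and the probe gives
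\begin{equation}
h_j(t)=t+\tau_j/g+\sigma_j\qquad\text{for }|t-\tau_j|\le2\gamma.
\label{eq_local}
\end{equation}
In (N) and (P), we have $-w(1+g)=g$. For $\pi\in[-1,0]$, let $y:=(1+g)(\pi+\tau_j/g+\sigma_j)$. Then $t:=\pi-wy=\tau_j+(1+g)\pi+g\sigma_j$ is within $2\gamma$ of $\tau_j$, and \eqref{eq_local} gives $h_j(t)=y$. Therefore
\begin{equation}
y_j(\pi)=(1+g)(\pi+\tau_j/g+\sigma_j)\qquad\text{for }\pi\in[-1,0].
\label{eq_response}
\end{equation}
In (Z), the total is fixed to $0$, which equals $h_j(\tau_j+g\sigma_j)$ by \eqref{eq_local}. In every variant, the values $\xi_i(\tau_j+g\sigma_j)$ thus form a feasible solution and $Y(0)=R$. By Lemma~\ref{lemma_price}, this solution is optimal.
\end{proof}

The \emph{target} of a group is its probe in the allocation task and its total in the totals task. We use (Z) only for the allocation task. A reported value for a target is a \emph{miss} if its error is at least $\gamma/2$. Given the pointers, the two possible values of a target differ by at least $\gamma$. Hence every reported value is a miss for at least one of the two values of $\sigma_j$.

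\subsection{The output of a single pass}

In this subsection, we fix a pass number, a starting memory state, and the number that the algorithm is given as $R$. None of these depends on the random instance, and together they determine a one-pass procedure. We call a report for the target of group $j$ \emph{early} if it is made before the procedure reaches the center of group $j$, and \emph{late} otherwise. For each group, we count the first early report and the first late report, if they exist. Let $Q$ be the number of counted reports and $M$ the number of misses among them.

\begin{lemma}
\label{lemma_pass}
For every integer $v\ge6$, we have $M\ge Q/18-3v$ except with probability $3\mathrm e^{-v}$.
\end{lemma}
\begin{proof}
By the symmetry of the construction, we may assume that the pass is forward.

\emph{Step 1: early reports.} Condition on all tables and pointers, and reveal $\sigma_1,\sigma_2,\dots$ in this order. The records before the center of group $j$ do not depend on $\sigma_j,\dots,\sigma_m$. Thus the existence and the value of an early report for group $j$ are known before $\sigma_j$ is revealed, and the report is a miss with probability at least $1/2$. By Lemma~\ref{lemma_bet}, except with probability $\mathrm e^{-v}$,
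\begin{equation}
M_{\rm early}\ge Q_{\rm early}/4-v.
\label{eq_early}
\end{equation}

\emph{Step 2: marking levels.} Fix a group and condition on all earlier groups. This fixes the memory state $\mu_0$ at the start of the group. Let $\mu_d$ be the state after the left table of level $d$. Then $\mu_d=f_d(X_d)$ for a function $f_d$ with at most $2^S$ values that is determined by $\mu_{d-1}$ and $I_1,\dots,I_{d-1}$. Put $Z_d:=X_d[I_d]$, and let $\theta_d$ be the fraction of the tables in $f_d^{-1}(\mu_d)$ whose entry $I_d$ is $1$.

For the analysis only, we use an independent uniform random number for each level to \emph{mark} level $d$ with probability
\[
\frac{\min(\theta_d,1-\theta_d)}{\theta_d}\ \text{ if }Z_d=1,\qquad
\frac{\min(\theta_d,1-\theta_d)}{1-\theta_d}\ \text{ if }Z_d=0.
\]
Given the earlier levels, $\mu_d$ and $I_d$, the events ``marked and $Z_d=0$'' and ``marked and $Z_d=1$'' both have probability $\min(\theta_d,1-\theta_d)$. Given only the earlier levels, both have probability at least $1/4$ by Lemma~\ref{lemma_index}. Let $N_0$ and $N_1$ count the levels at which these two events occur. Each count stochastically dominates a binomial variable with parameters $r$ and $1/4$, so Hoeffding's inequality gives
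\begin{equation}
\Pr\bigl(\min(N_0,N_1)<r/8\bigr)\le2\mathrm e^{-r/32}\le1/n.
\label{eq_marks}
\end{equation}

\emph{Step 3: the hidden bit remains uncertain.} The \emph{view} $V$ of the group consists of the states $\mu_1,\dots,\mu_r$, the pointers, the right tables, the set of marked levels, the bits $Z_d$ of the unmarked levels, and the offset record.

Given the states and the pointers, the left tables are independent and uniform on the sets $f_d^{-1}(\mu_d)$. Hence, given the whole view except the offset, $\sigma$ and the $N:=N_0+N_1$ marked bits are independent and uniform. The offset adds exactly the value $\nu:=N_1-\sigma$. Consequently,
\[
\Pr(\sigma=0\mid V)=\frac{\binom N\nu}{\binom N\nu+\binom N{\nu+1}}=\frac{\nu+1}{N+1}\ge\frac{N_1}{r+1},\qquad
\Pr(\sigma=1\mid V)=\frac{N-\nu}{N+1}\ge\frac{N_0}{r+1}.
\]
Call the group \emph{exposed} if one of these two conditional probabilities is below $1/9$. This is a property of the view. Since $r\ge8$, inequality \eqref{eq_marks} shows that a group is exposed with probability at most $1/n$, whatever the earlier groups are. The probability that at least $v$ groups are exposed is therefore at most $\binom mvn^{-v}\le1/v!\le\mathrm e^{-v}$.

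\emph{Step 4: late reports.} Let $\omega_j$ collect all random choices for group $j$, including those for the marks, and let $V_j$ be its view. The view contains the state just before the center, and it determines all records of the group from the center onward. This has two consequences.

First, $V_{j-1}$ determines the state at the start of group $j$, so $V_j$ is a function of $V_{j-1}$ and $\omega_j$. Fixing all views thus imposes a separate condition on each $\omega_j$. Given all views, $\omega_1,\dots,\omega_m$ are therefore independent, and $\sigma_j$ has the distribution found in Step~3. Second, the late reports for group $j$ are determined by $V_j$ and $\omega_{j+1},\dots,\omega_m$.

Now condition on all views and reveal $\omega_m,\omega_{m-1},\dots,\omega_1$ in this reverse order. Place a unit stake on group $j$ if it is not exposed and has a late report. The stake and the first late report are known before $\omega_j$ is revealed, and a report with a stake is a miss with probability at least $1/9$. By Lemma~\ref{lemma_bet} and Step~3, except with probability $2\mathrm e^{-v}$,
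\[
M_{\rm late}\ge(Q_{\rm late}-v)/18-v.
\]
Adding \eqref{eq_early} completes the proof.
\end{proof}

\subsection{A lower bound of order $n/(S^2\log n)$}

A union bound now accounts for everything that a pass can inherit from earlier passes.

\begin{theorem}
\label{th_main}
Assume \eqref{eq_assume} and $S\le K/(10^4r)$, where $r=\lceil32\ln(2n)\rceil$. Then the allocation task and the totals task both require $\Omega(n/(S^2\log n))$ passes, even if the group bounds are redundant. If $\rho>1/4$, the bound for the allocation task also holds on instances with $w_j=0$, $a_i=1$ and $L_j=U_j=0$ for all $i$ and $j$.
\end{theorem}
\begin{proof}
We use (N) or (P) for the first statement and (Z) for the second. There are at most $n\cdot2^S\cdot2^{2\beta+2}\le2^{5S}$ choices of a pass number, a starting state and a value of $R$. Apply Lemma~\ref{lemma_pass} with $v=6S$ to each of them. Since $3\cdot2^{5S}\mathrm e^{-6S}<1/3$, there is an instance on which the algorithm succeeds and the inequality of the lemma holds for all choices. In particular, it holds for each of the $p$ passes that the algorithm actually makes. All $m$ targets are reported exactly once, so there are at least $m/18-18pS$ misses.

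On the other hand, the total error is at most $\varepsilon D$. Using $\gamma\ge1/(8\rho)$, the number of misses is at most
\[
\frac{2\varepsilon D}\gamma=\varepsilon m\Bigl(\frac{24rS}\gamma+8\Bigr)\le m\Bigl(\frac{192rS}K+8\varepsilon\Bigr)\le0.0272\,m<\frac m{36}.
\]
It follows that $p\ge m/(648S)=\Omega(n/(S^2\log n))$.
\end{proof}

\begin{corollary}
\label{cor_exact}
There is a constant $c$ such that, for every $S\ge c\log^2n$, computing $x^*$ or $y^*$ exactly requires $\Omega(n/(S^2\log n))$ passes, even for nonnegative weights and input numbers of $O(\log^2n)$ bits.
\end{corollary}
\begin{proof}
We may assume $S\le n$. Apply Theorem~\ref{th_main} with $\rho=1$ and $\varepsilon=1/(10^4rS)$. Then $\log K=O(\log n)$, so some $\beta=O(\log^2n)$ satisfies \eqref{eq_assume}.
\end{proof}

\subsection{A lower bound for every margin}

Theorem~\ref{th_main} does not apply when $S$ exceeds $K$. The allocation task then remains expensive for a simpler reason: the value of a variable depends both on its own record and on a record that has yet to be read.

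\begin{theorem}
\label{th_alloc}
Under \eqref{eq_assume}, the allocation task requires $\Omega(\sqrt n/S)$ passes, even if $w=0$.
\end{theorem}
\begin{proof}
Let $B:=\lfloor\sqrt n\rfloor$, $m:=\lfloor n/(B+2)\rfloor$, $R=L_j=U_j=w_j=0$ and $a_i=1$. For each group, draw a table $X\in\{0,1\}^B$ and bits $\sigma,\sigma'$ independently and uniformly. The group starts with a variable fixed to $-B\sigma'$ and ends with a variable fixed to $-B\sigma-\sum_cX[c]$, both with $b_i=0$. In between, each entry $c$ has a variable with bounds $[0,3]$ and $b_i=-X[c]$. Since $h_j(\sigma+\sigma')=0$, the optimal value of this variable is $X[c]+\sigma+\sigma'$. Call a report for a table variable a miss if its error is at least $1/2$. A successful run has at most $2\varepsilon D=6\varepsilon mB$ misses.

Consider a forward pass. For a backward pass, exchange $\sigma$ and $\sigma'$ and reverse the order of the groups in what follows. A report for a table variable is early if it is made before the last record of its group is read, and late otherwise. As before, we count the first report of each kind for each variable.

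For the early reports, fix the pass number and the starting state, which can be done in at most $2^{2S}$ ways. Condition on all tables and all $\sigma'_j$, and reveal $\sigma_1,\sigma_2,\dots$. Let the stake and the loss of group $j$ be its numbers of early reports and early misses, divided by $B$. Each report is a miss for at least one value of $\sigma_j$. By Lemma~\ref{lemma_bet}, we have $M_{\rm early}\ge Q_{\rm early}/4-4SB$ except with probability $\mathrm e^{-4S}$.

For the late reports, also prescribe for every group a memory state after its table and values for its two fixed variables. In total, there are at most $2^{2S}(2^S(4B+2))^m\le2^{4Sm}$ choices. Consider the modified pass that reads the prescribed values and jumps to the prescribed state after each table. Its late reports for group $j$ depend only on the tables of later groups. Condition on all $\sigma_j$ and $\sigma'_j$, and reveal the table entries one at a time, starting with the last group. Each late report is a miss with conditional probability at least $1/2$. By Lemma~\ref{lemma_bet}, we have $M_{\rm late}\ge Q_{\rm late}/4-5Sm$ except with probability $\mathrm e^{-5Sm}$.

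As $2^{2S}\mathrm e^{-4S}+2^{4Sm}\mathrm e^{-5Sm}<1/3$, all these inequalities hold on some instance on which the algorithm succeeds. On this instance, each actual pass coincides with one of the modified passes. Summing over the passes gives $6\varepsilon mB\ge mB/4-pS(4B+5m)$, and so $p=\Omega(\sqrt n/S)$.
\end{proof}

\subsection{A lower bound for the optimal multiplier}

The preceding bounds use that many numbers must be reported. The next bound concerns the single number that a breakpoint search looks for.

\begin{theorem}
\label{th_price}
Assume \eqref{eq_assume}. An algorithm that makes $p$ forward passes and reports a number within $1/(3n)$ of an optimal price has $pS=\Omega(\sqrt n)$. This holds even if all weights equal $1$ and the group bounds are redundant.
\end{theorem}
\begin{proof}
We use variant (P) with $r=1$, $B:=\lfloor\sqrt n\rfloor$ and $m:=\lfloor n/(B+2)\rfloor$, and we omit the right tables. Let $X^j$ and $I^j$ be the table and the pointer of group $j$, and fix its offset to $-I^j$. Then \eqref{eq_local} and \eqref{eq_response} hold with $\sigma_j:=X^j[I^j]$. Take $R:=-\sum_j\tau_j$, so that
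\[
Y(\pi)-R=\tfrac12\Bigl(m\pi+\sum_j\sigma_j\Bigr)\qquad\text{for }\pi\in[-1,0].
\]
As $Y$ is nondecreasing, the projection of any optimal price onto $[-1,0]$ equals $-\sum_j\sigma_j/m$. A correct output therefore determines $\sum_j\sigma_j$. Using one more bit of memory, we may assume that the final state contains a bit $\chi$ with $\E(-1)^{\chi+\sum_j\sigma_j}\ge1/3$.

Put $S':=p(S+1)$. We may assume that $6S'\le B$, since otherwise we are done. Guess the value of $R$ and the starting states of all $p$ passes. There are at most $2^{S'+2\beta+2}$ guesses, and on each instance exactly one is right. For a fixed guess, run the $p$ passes side by side as one pass with $S'$ bits of memory. Let $T$ consist of all pointers and the joint state after each table. Then $T$ determines $R$ and the final states of all passes. It therefore determines $\chi$ and whether the guess is right, because the latter means that $R$ is as guessed, the first pass starts in the initial state, and every other pass starts where its predecessor ends.

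Given $T$, the tables are independent. Let $\theta_j:=\Pr(\sigma_j=1\mid T)$. This number depends only on groups $1,\dots,j$, and by Lemma~\ref{lemma_index} the expectation of $|2\theta_j-1|$ given the earlier groups is at most $1/2$. Hence
\[
\E\bigl[\mathbf 1_{\text{guess is right}}\,(-1)^{\chi+\sum_j\sigma_j}\bigr]\le\E\prod_j|2\theta_j-1|\le2^{-m}.
\]
Summing over the guesses gives $1/3\le2^{S'+2\beta+2-m}$. As $\beta\le S$, we obtain $pS=\Omega(m)=\Omega(\sqrt n)$.
\end{proof}

\section{Two algorithms that match the lower bounds}
\label{sec_alg}

Both algorithms use bisection with inexact function values. Let $F$ be nondecreasing and $\Lambda$-Lipschitz, with $F(\alpha)\le0\le F(\alpha')$, and suppose that $F$ can be evaluated with error at most $\delta$. Bisection on the sign of the computed value keeps $F\le\delta$ at the left endpoint and $F\ge-\delta$ at the right endpoint. Once the interval has length at most $\delta/\Lambda$, both endpoints satisfy $|F|\le2\delta$.

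Put $\eta:=\varepsilon\rho/8$. An \emph{estimate} for group $j$ is a value of $h_j$ with error at most $\eta D_j$. Groups with $D_j=0$ consist of constants and need no search. After one pass to compute $D$, both algorithms carry out the following steps.
\begin{enumerate}
\item For a given $\pi$, bisect $G_j(\cdot\,;\pi)$ on the range of $h_j$ using estimates, and project the result onto $[L_j,U_j]$. By \eqref{eq_slope}, this gives $\hat y_j(\pi)$ with $|\hat y_j(\pi)-y_j(\pi)|\le2\eta D_j/\rho=\varepsilon D_j/4$. By feasibility, $\hat y_j(\pi)$ is still in the range of $h_j$.
\item Bisect $Y-R$, with $\sum_j\hat y_j(\pi)$ as the value of $Y(\pi)$. This gives $\hat\pi$ with $|Y(\hat\pi)-R|\le\varepsilon D/2$. By \eqref{eq_error}, the vector $\hat y:=\hat y(\hat\pi)$ satisfies $\|\hat y-y^*\|_1\le3\varepsilon D/4$, which solves the totals task.
\item Bisect $h_j-\hat y_j$ to find $t_j$ with $|h_j(t_j)-\hat y_j|\le\varepsilon D_j/4$, and report $\hat x_i:=\xi_i(t_j)$ for $i\in\N_j$. By \eqref{eq_error}, we have $\|\hat x-x^*\|_1\le\varepsilon D$.
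\end{enumerate}
The functions $h_j$ and $Y$ are constant on each side of an interval $[-2^{O(\beta)},2^{O(\beta)}]$. All Lipschitz constants are $2^{O(\beta)}$, and all tolerances are at least $2^{-O(\beta)}$ because a positive $D_j$ is at least $2^{-\beta}$. Each bisection thus takes $O(\beta)$ evaluations at dyadic points with $O(\beta)$ bits. The two algorithms differ in how they obtain estimates.

\subsection{An algorithm based on batches of groups}

\begin{theorem}
\label{th_batch}
Assume \eqref{eq_assume} and $S\ge\beta^2$. Both tasks can be solved, and an optimal price can be found to within $2^{-\beta}$, in $\tilde O(1+n/S^2)$ passes that take $\tilde O(n)$ time each.
\end{theorem}
\begin{proof}
One reading of a group gives an estimate in $O(\beta)$ bits of memory: we add the values $\xi_i(t)$, each rounded to a sufficiently large number $O(\beta)$ of binary places. Let $k:=\lfloor S/\beta^2\rfloor$. A group with $n_j\le k$ is stored when it is read and is processed on the spot. There are at most $n/k$ larger groups, and we process them in batches of $k$. For each group of the current batch, we keep a constant number of $O(\beta)$-bit values, and one pass advances the bisections of all these groups by one step.

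One execution of Step~1 for all groups thus takes $O(\beta(1+n/k^2))$ passes, and Step~2 needs $O(\beta)$ executions. Finally, we compute $\hat y_j$ and $t_j$ in the same way, and spend one more pass on each batch to report its variables. The memory is $O(k\beta)$ bits, which is at most $S$ since $c_0$ is large. For the price, we run Step~2 with $2^{-5\beta}$ in place of $\varepsilon$. Since $D\le2^{2\beta+1}$, the last statement of Lemma~\ref{lemma_price} applies.
\end{proof}

\subsection{An algorithm based on summaries of groups}

\begin{theorem}
\label{th_summary}
Assume \eqref{eq_assume} and $S\ge K\beta^3$. Then the totals task can be solved in $O(\beta)$ passes and the allocation task in $\tilde O(1+\sqrt n/S)$ passes.
\end{theorem}
\begin{proof}
The function $\xi_i-l_i$ is the distribution function of a mass $u_i-l_i$ spread uniformly over $[a_il_i+b_i,\,a_iu_i+b_i]$. We summarize the sum of these measures by the merging method of \cite{MP}. Let $q:=\lceil(1+\log n)/\eta\rceil$. To \emph{reduce} a measure of mass $W>0$, replace it by $q$ atoms of mass $W/q$ at the first points where its distribution function reaches $W/q,2W/q,\dots,W$. This changes the distribution function by at most $W/q$ everywhere.

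We reduce the measure of each variable with $l_i<u_i$ on arrival. Whenever two summaries represent equally many variables, we add them and reduce the sum. Each variable takes part in at most $1+\log n$ reductions, so the total error is at most $\eta D_j$ for all $t$ simultaneously. Merging creates no new positions, and there are $O(\log n)$ summaries at any time. They occupy $O(q\beta\log n)=O(K\beta^2)$ bits.

At the end of a group, its summaries and $\sum_{i\in\N_j}l_i$ provide all estimates for this group. Step~1 thus takes one pass, and the totals take $O(\beta)$ passes.

For the allocation, let $k:=\lfloor S/\beta^2\rfloor$ again. There are at most $\sqrt n$ groups with $n_j>\sqrt n$, and we treat them in batches as before. For the other groups, we make $\lceil\sqrt n/k\rceil$ passes. In the $e$-th of these, we store the $e$-th block of $k$ records of the current group while we rebuild its summaries. At the end of the group, we compute $t_j$, which is the same in every pass, and report the stored variables.
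\end{proof}

\subsection{The resulting trade-off, special cases, and related problems}

We can now state the result of Table~\ref{tab_results}.

\begin{theorem}
\label{th_tradeoff}
Assume \eqref{eq_assume}. For deterministic and for randomized algorithms, the optimal worst-case number of passes is as follows.
\begin{enumerate}
\item If $\beta^2\le S\le K/\beta$, it is $\tilde\Theta(1+n/S^2)$ for both tasks.
\item If $S\ge K\beta^3$, it is $\tilde\Theta(1+\sqrt n/S)$ for the allocation task and $O(\beta)$ for the totals task.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq_assume}, we have $\beta\ge10^4r$. The first part therefore follows from Theorems~\ref{th_main} and~\ref{th_batch}. The second follows from Theorems~\ref{th_alloc} and~\ref{th_summary}.
\end{proof}

In particular, $\tilde O(\sqrt n)$ bits suffice to solve the allocation task in $\tilde O(n)$ time. Since a pass takes at least $n$ steps, Theorem~\ref{th_alloc} shows that $\tilde\Omega(\sqrt n)$ bits are also necessary for this.

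The first special case is $w=0$. Then $y_j(\pi)$ is the projection of $h_j(\pi)$ onto $[L_j,U_j]$, so one pass with $O(\beta)$ bits evaluates $Y(\pi)$ to within $2^{-2\beta-2}$. By bisection and Lemma~\ref{lemma_price}, $O(\beta)$ passes give an optimal price to within $2^{-\beta}$, for arbitrary group sizes and group bounds. The bound of Theorem~\ref{th_price} is thus caused by the nonseparable terms alone.

The second special case is that of groups of constant size, which includes the three-phase charging problem of \cite{SGH}. Every group can then be stored, so Steps~1--3 take $O(\beta)$ passes and $O(\beta)$ bits.

Finally, \cite{SGH} proposes nested constraints, that is, lower and upper bounds on cumulative sums, as the extension needed for batteries. Here small groups do not help. In variant (Z), the objective is separable, and the constraints $y_j=0$ say exactly that the cumulative sum vanishes at the end of each group. Hence the proof of Corollary~\ref{cor_exact} gives the same bound for computing $x^*$ in the problem with nested constraints of \cite{VGJ}, even for the objective $\sum_i(\frac12x_i^2+b_ix_i)$, when the data are read in the order of the nesting.

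\section{Concluding remarks}
\label{sec_concl}

We determined the number of sequential passes needed to solve QRAP-NonSep-GBC to a given accuracy, up to factors polynomial in the input precision and outside a window of that relative width around $S=1/(\varepsilon\rho)$. The running time bounds of \cite{SGH} need only that $1+w_jA_j$ is positive. With limited memory, the size of this quantity matters as well.

The restriction to sequential access is essential. With random access to a read-only input, the groups can be treated one after another, and Steps~1--3 take $\tilde O(n)$ time and $O(\beta)$ bits.

Two questions remain open. For the price alone, Theorems~\ref{th_price} and~\ref{th_batch} show that $\tilde\Theta(\sqrt n)$ bits are necessary and sufficient for $\beta^{O(1)}$ forward passes. For smaller memory, however, they leave a gap between $\sqrt n/S$ and $n/S^2$ passes. Furthermore, the instances behind Theorem~\ref{th_main} use numbers of up to order $\log^2n$ bits, and we have not determined the trade-off for numbers of $O(\log n)$ bits.

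\appendix
\section{Proofs of Lemmas~\ref{lemma_price}--\ref{lemma_bet}}

\subsection{Proof of Lemma~\ref{lemma_price}}
\label{app_price}

For a fixed $\pi$, consider minimizing the cost of group $j$ minus $\pi y_j$, subject to its variable bounds and group bounds. This problem is strictly convex. The vector $(\xi_i(t))_{i\in\N_j}$ with total $y=h_j(t)\in[L_j,U_j]$ satisfies its KKT conditions if $\pi-w_jy-t$ is zero, or is positive with $y=U_j$, or is negative with $y=L_j$.

If $z_j(\pi)\in[L_j,U_j]$, we take $t=\pi-w_jz_j(\pi)$. If $z_j(\pi)>U_j$, then $G_j(U_j;\pi)<0$, that is, $h_j(\pi-w_jU_j)>U_j$. By feasibility, some $t<\pi-w_jU_j$ then has $h_j(t)=U_j$. The case $z_j(\pi)<L_j$ is symmetric. In all cases, the minimizer has the form $(\xi_i(t))_{i\in\N_j}$ and total $y_j(\pi)$.

The full problem is convex and feasible with linear constraints, so its resource constraint has a Lagrange multiplier. A number $-\pi$ is such a multiplier exactly when the group minimizers sum to $R$, and these minimizers then form $x^*$. Since all $\xi_i$ are nondecreasing, the differences $\xi_i(t)-x_i^*$ within a group have a common sign. This gives the second identity in \eqref{eq_error} and the description of $x^*$.

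The number $t=\pi-w_jz_j(\pi)$ solves $t+w_jh_j(t)=\pi$. The left-hand side is continuous and piecewise linear in $t$, with slopes at least $\rho$. Hence $z_j(\pi)=h_j(t)$ is continuous and piecewise linear in $\pi$. Its slope on a piece is $A/(1+w_jA)$, where $A$ is the sum of $1/a_i$ over the variables strictly between their bounds. If $A>0$, this slope equals $1/(1/A+w_j)$ and lies in $[2^{-\beta-1},A_j/\rho]$. If $A=0$, then $z_j$ is a sum of variable bounds. This proves the monotonicity and the Lipschitz bound for $y_j$, and monotonicity gives the first identity in \eqref{eq_error}.

It also follows that on each piece, $Y$ either has slope at least $2^{-\beta-1}$ or is a constant multiple of $2^{-\beta}$. Suppose that $0<|Y(\pi)-R|\le2^{-2\beta-1}$. As $R$ is a multiple of $2^{-\beta}$, no constant piece lies between $\pi$ and the nearest optimal price. Their distance is therefore at most $2^{-\beta}$.\qed

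\subsection{Proofs of Lemmas~\ref{lemma_index} and~\ref{lemma_bet}}
\label{app_prob}

For Lemma~\ref{lemma_index}, let $H$ denote entropy and $H_2$ the binary entropy function. By subadditivity,
\[
B\,\E H_2(\theta)=\sum_cH(X[c]\mid f(X))\ge H(X\mid f(X))\ge B-B/6.
\]
Pinsker's inequality gives $(2\theta-1)^2\le2\ln2\,(1-H_2(\theta))$. By Jensen's inequality, $\E|2\theta-1|\le\sqrt{(\ln2)/3}<1/2$.

For Lemma~\ref{lemma_bet}, we use that $\exp(-x)\le1-x/2$ on $[0,1]$. This yields
\[
\E[\exp(-e_k)\mid\mathcal F_{k-1}]\le1-\kappa s_k/2\le\exp(-\kappa s_k/2).
\]
Hence $\exp\bigl(\sum_k(\kappa s_k/2-e_k)\bigr)$ has expectation at most $1$, and Markov's inequality gives the claim.\qed

\end{document}
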